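# A Cube Root Law for Approximate Solution of the Positive Definite Trust Region Problem Over Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust region problem is often solved approximately by minimizing over a subspace. Byrd, Schnabel, and Shultz found that the plane of the gradient and Newton directions usually gives most of the optimal reduction. For a positive definite Hessian with condition number $\kappa$, their analysis places the worst-case fraction between the orders $\kappa^{-1}$ and $\kappa^{-1/4}$. We determine this fraction to within 4.5 percent for every $\kappa$, and show that it is asymptotic to $(256/\kappa)^{1/3}$.

The cube root is an instance of a general law. For positive definite problems we find, up to absolute constants, the worst-case fraction of every subspace generated from the gradient by products and by solves with prescribed nonnegative shifts. The best guarantee for any $k$-dimensional subspace chosen independently of the radius has order $\kappa^{-1/(3k)}$.

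Finally, we study the indefinite dogleg step when the smallest eigenvalue is nonzero and, if it is negative, the shift is 1.5 to 2 times its magnitude. For a Gaussian gradient in $n$ variables, the step attains a fraction of order at least $n^{-1/2}$ with any fixed confidence, regardless of conditioning. For fixed $n\ge3$, the normalized problems on which it can attain less than the fraction $\tau$ have volume of exact order $\tau^6$.

## 1. Introduction.

The subject of this paper is the trust region problem

$$\text{minimize }\{g^Td+\tfrac12d^TBd:\ \|d\|\le\Delta\},\tag{1.1}$$

with $g\in R^n$, $B$ a symmetric matrix of order $n$, and $\Delta>0$. Many methods restrict $d$ to a subspace that is cheap to compute and can be reused when $\Delta$ changes. We ask what fraction of the optimal reduction such a subspace is certain to provide.

The dogleg steps of Powell [1970] and of Dennis and Mei [1979] lie in the plane spanned by $g$ and $B^{-1}g$. Shultz, Schnabel, and Byrd [1985] minimize over this plane and extend the idea to indefinite $B$. The method of Moré and Sorensen [1983] may need several factorizations, but it is $\tau$-optimal, meaning that it always attains a prescribed fraction $\tau$ of the optimal reduction.

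Byrd, Schnabel, and Shultz [1986] compare the two approaches. For positive definite $B$ with condition number $\kappa$, their Theorem 2 guarantees the plane a fraction of order $1/\kappa$, and their Example 1 shows that the fraction can be $O(\kappa^{-1/4})$. Yet the average fraction exceeded .9 in every one of their random test sets. They leave open both the true worst case and the reason for the good behavior.

Later work has mostly concerned larger subspaces. Yuan [2000] shows that truncated conjugate gradients attain half the optimal reduction in the positive definite case, but the number of iterations is not fixed. Gould, Lucidi, Roma, and Toint [1999] minimize over Krylov subspaces, for which Carmon and Duchi [2018] prove upper and lower error bounds. The work closest to ours is that of Al Daas and Gould [2025], who use both positive and negative powers of $B$. They show that the solutions for all radii lie near a subspace of low dimension, and they prove geometric convergence by adapting the analysis of Knizhnerman and Simoncini [2010].

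Convergence analyses of the latter kind estimate the error in each shifted system $(B+\alpha I)d=-g$. Even the best estimate of this type guarantees the plane only a fraction of order $\kappa^{-1/2}$. This is not sharp, because the subspace problem has its own multiplier, which may be much smaller than that of (1.1).

Our main result takes both multipliers into account and gives the sharp order for every subspace built from products and from solves with prescribed nonnegative shifts, when $B$ is positive definite. Such a subspace solves the shifted systems to constant relative accuracy for an explicit set of shifts. A gap of ratio $\Gamma$ in this set limits the fraction to order $\Gamma^{-1/3}$. For a gap at the lower or upper end of the range, the exponent is $1$ or $1/2$ instead. There is no other obstruction.

Section 2 reduces the worst case to a problem in one variable and solves it almost exactly for the plane. Section 3 proves the general law and a matching bound for arbitrary subspaces that do not depend on $\Delta$. Section 4 treats the indefinite dogleg step and random problems, and Section 5 contains some conclusions.

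## 2. The Worst Case for Two-Dimensional Minimization.

We begin with notation. The norm is Euclidean, $[u_1,\dots,u_k]$ is the span of the vectors $u_i$, and $g\ne0$. The eigenvalues of $B$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_1,\dots,v_n$. Let

$$pred(d,g,B)=-g^Td-\tfrac12d^TBd .$$

In Sections 2 and 3, $B$ has its eigenvalues in $[m,M]$, where $0<m<M$, and $\kappa=M/m$.

For a subspace $S$, let $P_S(\Delta)$ be the maximum of $pred(d,g,B)$ over $d\in S$ with $\|d\|\le\Delta$. Write $P(\Delta)$ when $S=R^n$, and define

$$frac(S)=\inf_{\Delta>0}P_S(\Delta)/P(\Delta).$$

A finite-dimensional space $V$ of continuous real functions on $[m,M]$ generates the subspace $S=\{\psi(B)g:\psi\in V\}$. Let $\tau(V)$ be the infimum of $frac(S)$ over all $n$, $g$, and $B$. The plane $[g,B^{-1}g]$ comes from the functions $a+b/\lambda$, and we write $\tau_*(\kappa)$ for its value of $\tau(V)$.

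The following lemma is analogous to the polynomial characterization of the worst case for conjugate gradients (Greenbaum [1979]). Its distinctive feature is that it contains two multipliers, $\alpha$ and $\tau\alpha$.

**Lemma 1.** Let $0<\tau\le1$. Then $\tau(V)\ge\tau$ if and only if for every $\alpha\ge0$ there is a $\psi\in V$ such that

$$2\psi(\lambda)-(\lambda+\tau\alpha)\psi(\lambda)^2\ \ge\ \frac{\tau}{\lambda+\alpha}\qquad\text{for all }\lambda\in[m,M].\tag{2.1}$$

**Proof.** For $\beta\ge0$ let $\phi_S(\beta)=\max_{d\in S}\{2\,pred(d,g,B)-\beta\|d\|^2\}$. For $S=R^n$ this is $\phi(\beta)=g^T(B+\beta I)^{-1}g$. We have

$$\phi_S(\beta)=\sup_{\Delta>0}\{2P_S(\Delta)-\beta\Delta^2\},\qquad 2P_S(\Delta)=\min_{\beta\ge0}\{\phi_S(\beta)+\beta\Delta^2\}.$$

The first identity follows from the definitions, and the second is Lagrangian duality for a strictly feasible convex problem. Together they show that $frac(S)\ge\tau$ if and only if

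$$\phi_S(\tau\alpha)\ge\tau\phi(\alpha)\qquad\text{for all }\alpha\ge0.\tag{2.2}$$

Fix $\alpha$, and let $E(\psi,\lambda)$ be the left side of (2.1) minus the right side. Substituting $d=-\psi(B)g$ gives

$$\phi_S(\tau\alpha)-\tau\phi(\alpha)=\max_{\psi\in V}\sum_i(v_i^Tg)^2E(\psi,\lambda_i).$$

Thus (2.1) implies (2.2).

Conversely, suppose that no $\psi$ satisfies (2.1) for this $\alpha$. Each set $\{\psi:E(\psi,\lambda)\ge0\}$ is closed and places a bound on $|\psi(\lambda)|$. Finitely many point values determine $\psi$, so some finite intersection of these sets is compact. Hence there are points $\lambda_1,\dots,\lambda_n$, at which the values determine $\psi$, for which the intersection is empty.

The function $\min_iE(\psi,\lambda_i)$ then attains a negative maximum $-\eta$ on $V$. Since $E$ is concave in $\psi$, the separation theorem gives weights $w_i\ge0$ with sum one such that $\sum_iw_iE(\psi,\lambda_i)\le-\eta$ for all $\psi$. So (2.2) fails for $B=diag(\lambda_i)$ and $g_i=\sqrt{w_i}$. □

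For $0<\tau\le1$ define

$$K(\tau)=\frac{\left(\sqrt{1+e}+\sqrt{2e}\right)^2}{1-e},\qquad e=\sqrt{1-\tau}.$$

This function decreases from $\infty$ to $1$, and $K(\tau)\sim16/\tau$ as $\tau\to0$.

**Theorem 1.** Let $\kappa>1$, and let $\tau_0$ be the solution of

$$K(\tau_0)\,K(\tau_0^2)=\kappa .$$

Then $\tau_0\le\tau_*(\kappa)\le1.045\,\tau_0$. Moreover, $\tau_*(\kappa)\sim(256/\kappa)^{1/3}$ as $\kappa\to\infty$.

**Proof.** We first solve a simpler problem. Given $e,f\in[0,1)$, put $L_\pm=(1\pm e)\lambda+(1\pm f)\alpha$. We claim that for every $\alpha\ge0$ there is a function $\psi=a+b/\lambda$ with $1/L_+\le\psi\le1/L_-$ on $[m,M]$ if and only if

$$\kappa\le K(1-e^2)\,K(1-f^2).\tag{2.3}$$

In the variable $1/\lambda$, the function $\psi$ is affine and $1/L_-$ is concave. The largest $\psi$ below $1/L_-$ on $[m,M]$ is therefore the chord $\psi_0$ that agrees with $1/L_-$ at $m$ and $M$. For positive $\lambda$ outside $[m,M]$ we have $\psi_0\ge1/L_-\ge1/L_+$. So a suitable $\psi$ exists exactly when $\psi_0L_+\ge1$ for all $\lambda>0$.

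Set $X=\frac{1+e}{1-e}$, $Y=\frac{1+f}{1-f}$, and $\gamma=\frac{1-f}{1-e}\alpha$. Then

$$\psi_0L_+=\frac{(\gamma+mM/\lambda)(X\lambda+Y\gamma)}{(m+\gamma)(M+\gamma)},\qquad \inf_{\lambda>0}\psi_0L_+=\frac{(\gamma\sqrt Y+\sqrt{XmM})^2}{(m+\gamma)(M+\gamma)}.$$

The requirement is that

$$(Y-1)\gamma^2+\left(2\sqrt{XYmM}-m-M\right)\gamma+(X-1)mM\ge0\qquad\text{for all }\gamma\ge0,$$

which is equivalent to

$$\tfrac12(\kappa^{1/2}+\kappa^{-1/2})\le\sqrt{XY}+\sqrt{(X-1)(Y-1)}.$$

Write $\sqrt X=\cosh x$ and $\sqrt Y=\cosh y$ with $x,y\ge0$. The inequality becomes $\cosh(\frac12\ln\kappa)\le\cosh(x+y)$. Since $\exp(2x)=K(1-e^2)$ and $\exp(2y)=K(1-f^2)$, this proves the claim.

Now let $0<\tau<1$, and take $e=\sqrt{1-\tau}$ and $f=\sqrt{1-\tau^2}$. Inequality (2.1) forces $\psi>0$. Completing the square in $\tau/\psi$ shows that it is equivalent to

$$|\tau/\psi-(\lambda+\alpha)|\le W,\qquad W^2=(\lambda+\alpha)(e^2\lambda+f^2\alpha).\tag{2.4}$$

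By squaring, one checks that

$$e\lambda+f\alpha\ \le\ W\ \le\ \bar e\lambda+f\alpha,\qquad\text{where }\bar e=\frac{e^2+f^2}{2f}.\tag{2.5}$$

Take $\tau=\tau_0$ and apply the claim to $\psi/\tau$. The left inequality in (2.5) gives a solution of (2.4) for every $\alpha$, so $\tau_*\ge\tau_0$ by Lemma 1.

Next take $\tau=\tau_*$. This is less than one, since $1/(\lambda+1)$ is not of the form $a+b/\lambda$. Put

$$\bar\tau=1-\bar e^2=\tau\left(1-\frac{\tau(1-\tau)}{4(1+\tau)}\right),\tag{2.6}$$

so that $0<\bar\tau\le\tau$. Lemma 1, the right inequality in (2.5), and the claim give

$$\kappa\le K(\bar\tau)K(\tau^2)\le K(\bar\tau)K(\bar\tau^2).$$

Hence $\bar\tau\le\tau_0$. The maximum of $\tau(1-\tau)/(1+\tau)$ is $3-2\sqrt2$, so (2.6) gives $\tau_*\le1.045\,\tau_0$.

As $\kappa\to\infty$ we have $\tau_0\sim(256/\kappa)^{1/3}$. Then $\tau_*\to0$, and (2.6) shows that $\tau_*/\tau_0\to1$. □

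Requiring a uniform relative error in every shifted system amounts to taking $f=e$ in (2.3). This gives the condition $\kappa\le K(\tau)^2$, and hence the exponent $1/2$ mentioned in Section 1.

Table 1 lists values of $K(\tau)K(\tau^2)$. Its last row comes from the Kantorovich bound $4\kappa/(1+\kappa)^2$, which is sharp for the best gradient step.

**Table 1**

Condition Numbers Up to Which the Fraction $\tau$ Is Guaranteed (Rounded Down)

| $\tau$ | .9 | .8 | .6 | .5 | .1 |
|---|---|---|---|---|---|
| Plane $[g,B^{-1}g]$ | 44 | 116 | 533 | 1141 | 238,000 |
| Line $[g]$ | 1.9 | 2.6 | 4.4 | 5.8 | 37 |

## 3. Subspaces of Any Dimension.

Let $\sigma_1,\dots,\sigma_k\in[0,\infty]$ be given shifts, with repetitions allowed. Define

$$D(\lambda)=\prod_{\sigma_j<\infty}(\lambda+\sigma_j),\qquad V=\{\pi/D:\ \pi\text{ a real polynomial of degree at most }k-1\}.$$

The resulting $S$ is a rational Krylov subspace (Ruhe [1984]). A finite shift $\sigma$ that occurs $q$ times contributes $(B+\sigma I)^{-1}g,\dots,(B+\sigma I)^{-q}g$. If $\infty$ occurs $p$ times, it contributes $g,Bg,\dots,B^{p-1}g$.

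We measure shifts on the scale $t(\sigma)=(m+\sigma)/(M+\sigma)$, with $t(\infty)=1$. Put $t_j=t(\sigma_j)$, and for $t>0$ define

$$x_j(t)=\min\left\{\sqrt{t/t_j},\sqrt{t_j/t}\right\},\qquad N(t)=\sum_{j=1}^kx_j(t).$$

Let $Z=\{t\in[1/\kappa,1]:N(t)\ge1\}$. This set is compact and contains every $t_j$. Let $z_0$ and $z_1$ be its smallest and largest elements. A *gap* is an interval $(a,b)$ that is disjoint from $Z$ and has both endpoints in $Z$. Let $\Gamma$ be the largest ratio $b/a$ of a gap, with $\Gamma=1$ if there is none.

**Theorem 2.** There is an absolute constant $C$ such that, for all $m$, $M$, $k$, and all shifts as above,

$$\tfrac14\,\theta\ \le\ \tau(V)\ \le\ C\,\theta,\qquad\text{where}\quad\theta=\min\left\{\frac1{\kappa z_0},\ \Gamma^{-1/3},\ z_1^{1/2}\right\}.$$

The proof uses the variable $u=(m-\lambda)/(M-\lambda)$. It maps $[m,M]$ onto $[-\infty,0]$, and it maps $\lambda=-\sigma$ to $u=t(\sigma)$. Let $\mathcal R$ be the space of functions $\pi(\lambda)/D(\lambda)$ with $\pi$ real and of degree at most $k$. In the new variable, these are the real polynomials in $u$ of degree at most $k$ divided by $\prod_j(u-t_j)$. Define

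$$A(w)=\prod_{j=1}^k\frac{\sqrt{t_j}+w}{\sqrt{t_j}-w},$$

and note that $|A|=1$ on the imaginary axis.

We need two lemmas. The first uses the classical rational analogue of the Chebyshev polynomials, and the second starts from an inequality of Bernstein–Walsh type. See Borwein and Erdélyi [1995] and Ransford [1995] for these tools, and Beckermann and Reichel [2009] for the use of such products in rational Krylov methods.

**Lemma 2.** Let $z\in Z$, and let $\ell$ be the affine function of $\lambda$ with $\ell(m)=z$ and $\ell(M)=1$. Then some $\psi\in V$ satisfies $\frac12\le\ell\psi\le1$ on $[m,M]$.

**Proof.** If $z$ is one of the $t_j$, then $1/\ell\in V$. Otherwise let $T(u)=\frac12\left(A(\sqrt u)+A(-\sqrt u)\right)$. Then $T\in\mathcal R$, and $|T|\le1$ for $u\le0$. Since $A(-w)=1/A(w)$,

$$|T(z)|=\cosh\sum_j\ln\frac{1+x_j(z)}{1-x_j(z)}\ge\cosh(2N(z))>3 .$$

The function $1-T(u)/T(z)$ belongs to $\mathcal R$ and vanishes at $u=z$, so it is $\ell$ times a member of $V$. (When $z=1$, this says that its numerator has degree at most $k-1$.) Its values for $\lambda\in[m,M]$ lie in $[\frac23,\frac43]$. Multiplication by $\frac34$ completes the proof. □

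**Lemma 3.** Let $0\le a<b\le\infty$. Suppose that $(a,b)$ contains no $t_j$ and that

$$N(\rho)\le\sqrt{a/\rho}+\sqrt{\rho/b}\qquad\text{for }a<\rho<b.\tag{3.1}$$

Put $\epsilon(\rho)=a/\rho+\rho/b$. Let $r\in\mathcal R$, regarded as a function of $u$, satisfy $|r|\le1$ for $u\le0$. If $\rho_1,\rho_2$ are positive numbers in $[8a,b/8]$ and $r(\rho_1)=1$, then

$$1-r(-\rho_2)\le C_1\left(\epsilon(\rho_1)+\epsilon(\rho_2)\right),$$

where $C_1$ is an absolute constant.

**Proof.** Let $G(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $[-1,1]$ with pole at infinity. It is continuous and subharmonic in the plane, vanishes on $[-1,1]$, and satisfies $|\zeta|\le\cosh G(\zeta)$.

The function $G(r(w^2))-\ln|A(w)|$ is subharmonic in the right half plane with the points $\sqrt{t_j}$ removed. It is bounded above, because the poles of $r(w^2)$ have no higher order than those of $A$. It vanishes on the imaginary axis. By the extended maximum principle it is nonpositive, so

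$$|r(w^2)|\le\cosh\ln|A(w)|\qquad\text{for }\operatorname{Re}w\ge0 .$$

Suppose that $u=w^2\neq0$ and $4a\le|u|\le b/4$. Then each $x_j=x_j(|u|)$ is at most $\frac12$, and by (3.1),

$$0\le\ln|A(w)|\le\sum_j\ln\frac{1+x_j}{1-x_j}\le3N(|u|)\le\min\left\{3,\sqrt{18\,\epsilon(|u|)}\right\}.$$

Since $\cosh y\le1+2y^2$ on $[0,3]$, we obtain $|r(u)|\le1+36\,\epsilon(|u|)$.

Let $H=\operatorname{Re}(1-r)$. Because $r$ is analytic for $a<|u|<b$, the mean of $H$ on a circle $|u|=\rho$ in this region is a number $H_0$ independent of $\rho$. For positive $\rho\in[8a,b/8]$, the function $H+72\,\epsilon(\rho)$ is harmonic and nonnegative for $\rho/2<|u|<2\rho$. By Harnack's inequality, its maximum on $|u|=\rho$ is at most an absolute constant $C_0$ times its minimum there.

Apply this at $\rho_1$, where $H(\rho_1)=0$, and then at $\rho_2$. The result is

$$H_0\le72\,C_0\,\epsilon(\rho_1),\qquad H(-\rho_2)\le C_0\left(H_0+72\,\epsilon(\rho_2)\right),$$

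which proves the lemma. □

**Proof of Theorem 2.** For the lower bound, let $\tau=\theta/4\le\frac14$. Associate with each $z\in Z$ the interval $[2\tau z,\ z/(4\tau^2)]$, which contains $z$. These intervals cover $[1/\kappa,1]$, because

$$2\tau z_0\le1/\kappa,\qquad 8\tau^3\Gamma\le1,\qquad 4\tau^2\le z_1 .$$

Given $\alpha\ge0$, choose $z$ whose interval contains $t=t(\alpha)$, and take $\ell$ and $\psi$ from Lemma 2. We claim that there is a constant $c$ such that

$$\frac{2\tau\,\ell(\lambda)}{\lambda+\alpha}\le c\le\frac{\ell(\lambda)}{\lambda+\tau\alpha}\qquad\text{on }[m,M].$$

Both sides are monotone in $\lambda$, so it suffices to compare their values at the endpoints. At a common endpoint the comparison holds because $2\tau\le1$. The other two comparisons follow from

$$\frac{2\tau z}{m+\alpha}\le\frac{t}{m+\alpha}\le\frac1{M+\tau\alpha},\qquad \frac{2\tau(m+\tau\alpha)}{M+\alpha}\le2\tau z+2\tau^2t\le z,$$

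where we used $m/M\le z$. Hence

$$\frac{\tau}{\lambda+\alpha}\le c\psi\le\frac1{\lambda+\tau\alpha}.$$

It follows that $c\psi$ satisfies (2.1), and Lemma 1 gives $\tau(V)\ge\theta/4$.

For the upper bound, let $\tau=\tau(V)>0$. Given $\beta\ge0$ different from the shifts, take $\psi$ from Lemma 1 with $\alpha=\beta/\tau$, and let $r=1-(\lambda+\beta)\psi$. Then $r\in\mathcal R$, and $r=1$ at $u=t(\beta)$. Inequality (2.1) becomes

$$1-r^2\ge\tau\,\frac{\lambda+\beta}{\lambda+\alpha}\qquad\text{for }\lambda\in[m,M].\tag{3.2}$$

In particular $|r|\le1$ there.

Suppose that $\rho_1=t(\beta)$ and $\rho_2=\rho_1/\tau\le\frac12$. Then $\beta\le2\rho_1M$, so $\alpha\le2\rho_2M$. The point $u=-\rho_2$ corresponds to $\lambda=(m+\rho_2M)/(1+\rho_2)\ge\alpha/4$. Since $2(1-r)\ge1-r^2$, (3.2) gives $1-r(-\rho_2)\ge\tau/10$. Thus, whenever Lemma 3 applies to such a pair,

$$\tau\le10\,C_1\left(\epsilon(\rho_1)+\epsilon(\rho_2)\right).\tag{3.3}$$

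We now bound $\tau$ by a multiple of each of the three terms in $\theta$. A term equal to one needs no proof.

First let $(a,b)$ be a gap with $b/a=\Gamma$. By continuity, $N(a)\le1$ and $N(b)\le1$. Summing separately over $t_j\le a$ and $t_j\ge b$ gives (3.1). If $\Gamma\tau<64$, then $\tau\le64\,\Gamma^{-1/3}$. Otherwise

$$\rho_1=a\sqrt{\Gamma\tau}\qquad\text{and}\qquad\rho_2=b/\sqrt{\Gamma\tau}$$

lie in $[8a,b/8]$ and satisfy $\rho_2=\rho_1/\tau$. Then (3.3) gives $\tau\le40C_1(\Gamma\tau)^{-1/2}$, that is, $\tau\le(40C_1)^{2/3}\,\Gamma^{-1/3}$.

Next suppose that $z_1<1$. In the same way, (3.1) holds with $a=z_1$ and $b=\infty$. If $\tau<16z_1$, then $\tau\le16z_1^{1/2}$. Otherwise take $\rho_1=\tau/2$ and $\rho_2=\frac12$. Then (3.3) gives $\tau^2\le40C_1z_1$.

Finally suppose that $z_0>1/\kappa$, so that (3.1) holds with $a=0$ and $b=z_0$. If $\kappa z_0<8$, then $\tau\le8/(\kappa z_0)$. Otherwise take $\alpha=\beta=0$, for which (3.2) gives $1-r\ge\tau/2$ throughout $[m,M]$. Lemma 3 with $\rho_1=\rho_2=1/\kappa$ now gives $\tau\le4C_1/(\kappa z_0)$. □

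**Corollary 1.** The following hold up to absolute constant factors.

(a) For $p,q\ge1$, the subspace $[B^{-q}g,\dots,B^{-1}g,g,\dots,B^{p-1}g]$ has worst-case fraction $\min\{1,(p^2q^2/\kappa)^{1/3}\}$.

(b) For $0\le\sigma<\infty$ and $s=t(\sigma)$, the plane $[g,(B+\sigma I)^{-1}g]$ has worst-case fraction $\min\{1/(\kappa s),s^{1/3}\}$. The largest value of this expression is $\kappa^{-1/4}$, attained at $s=\kappa^{-3/4}$.

**Proof.** In (a), $z_0=1/\kappa$, $z_1=1$, and $N(t)=p\sqrt t+q/\sqrt{\kappa t}$ on $[1/\kappa,1]$. Every gap lies in $(q^2/\kappa,\,1/p^2)$, and $N<1$ on $(4q^2/\kappa,\,1/(4p^2))$ when this interval is nonempty. In (b), $s/4\le z_0\le s$ and $z_1=1$. Every gap lies in $(s,1)$, and $N<1$ on $(4s,\frac14)$ when this interval is nonempty. Now apply Theorem 2. □

Part (a) covers the subspaces of Al Daas and Gould [2025]. One might hope to do better with directions of some other kind. The next result shows that well-chosen shifts are optimal up to a constant factor, even against subspaces selected with complete knowledge of $g$ and $B$.

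**Theorem 3.** Let $k\ge1$ and $\kappa>1$, and put $\omega=\kappa^{-1/(3k)}$. There are $k$ shifts for which $\tau(V)\ge\omega/4$. On the other hand, there are a vector $g$ and a positive definite $B$ of order $k+1$ and condition number $\kappa$ such that every subspace $S$ of dimension at most $k$ has $frac(S)\le24\,\omega$.

**Proof.** For the first statement take $t_j=\omega^{3j-1}$. Then $z_0\le1/(\kappa\omega)$, $\Gamma\le\omega^{-3}$, and $z_1\ge\omega^2$, so Theorem 2 applies.

For the second we may assume $\omega<1/24$. Index the coordinates by $i=0,\dots,k$, and take $B=diag(\omega^{3i})$ and $g_i=\omega^i$. Suppose that $frac(S)>24\,\omega$.

Fix $j\in\{0,\dots,k\}$ and let $\Delta=\omega^{-2j}$. Coordinate $j$ alone shows that $P(\Delta)\ge\frac12\omega^{-j}$. So $S$ contains a step $-\Delta y$ with $\|y\|\le1$ and

$$\sum_i\left(\omega^{i-j}y_i-\tfrac12\omega^{3(i-j)}y_i^2\right)\ge12\,\omega .$$

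The terms with $i>j$ sum to at most $2\omega$. For $l\geq1$, the term with $i=j-l$ is at most $\omega^l-\frac14\omega^{-3l}y_i^2$. Therefore

$$y_j\ge8\omega+\tfrac14\sum_{l=1}^j\omega^{-3l}y_{j-l}^2 .$$

It follows that

$$\frac{|y_{j+l}|}{y_j}\le\frac1{8\omega},\qquad\frac{|y_{j-l}|}{y_j}\le\frac{\omega^{3l/2}}{\sqrt{2\omega}} .$$

Summing two geometric series gives

$$\sum_{i\ne j}(2\omega)^{i-j}\frac{|y_i|}{y_j}\le\frac{1}{4(1-2\omega)}+\frac{1}{2\sqrt2\,(1-\sqrt\omega/2)}<1 .$$

Form the matrix whose $j$th column is the vector $y$ obtained for index $j$. After its rows and columns are scaled, it is strictly diagonally dominant by columns. Thus $S$ contains $k+1$ independent vectors. □

## 4. The Indefinite Dogleg Step and Random Problems.

We now return to two dimensions and show that poor performance requires several coincidences. For positive definite $B$, put

$$\mu_j=g^TB^jg,\qquad c_1=\frac{\mu_{-1}}{\sqrt{\mu_0\mu_{-2}}},\qquad c_2=\frac{\mu_0^2}{\mu_1\mu_{-1}},\qquad x=B^{-1}g .$$

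Here $c_1$ is the cosine of the angle between $g$ and $x$. The number $c_2$, which also appears in the double dogleg step, is their squared cosine in the inner product defined by $B$.

**Lemma 4.** Let $B$ be positive definite, $n\ge2$, and $S=[g,B^{-1}g]$. Then

$$frac(S)\ge\max\left\{\frac{|v_1^Tg|}{\|g\|},\ \left(\frac{|v_n^Tx|}{\|x\|}\right)^{1/2},\ \left(\frac{\lambda_1}{\lambda_n}\right)^{1/3},\ \frac{\lambda_2}{2\lambda_n}\right\}.\tag{4.1}$$

If $c_1,c_2<1$, then also

$$P_S(\Delta)\le\frac{\mu_0^2}{2(1-c_2)\mu_1}+\frac{c_1\|g\|\Delta}{\sqrt{1-c_1^2}} .\tag{4.2}$$

**Proof.** Fix $\Delta$, and let $Q(a,E)=\max\{y-y^2/(2E):0\le y\le a\Delta\}$, with $Q(a,0)=0$. This function is nondecreasing in each argument, and $Q(ca,cE)=cQ(a,E)$ for $c>0$.

For a feasible $d$, the number $y=-g^Td$ satisfies $y\le\|g\|\Delta$ and $d^TBd\ge y^2/\mu_{-1}$. Hence

$$P(\Delta)\le Q(\|g\|,\mu_{-1}).\tag{4.3}$$

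The best reductions along $x$ and along $g$ are $Q(c_1\|g\|,\mu_{-1})$ and $Q(\|g\|,c_2\mu_{-1})$, respectively. So $frac(S)\ge\max\{c_1,c_2\}$. The first three bounds in (4.1) now follow from

$$c_1^2\ge\frac{\lambda_1\mu_{-1}}{\mu_0}\ge\frac{(v_1^Tg)^2}{\|g\|^2},\qquad c_1c_2\ge\frac{\|Bx\|}{\lambda_n\|x\|}\ge\frac{|v_n^Tx|}{\|x\|},\qquad c_1^2c_2=\frac{\mu_{-1}}{\mu_{-2}}\,\frac{\mu_0}{\mu_1}\ge\frac{\lambda_1}{\lambda_n}.$$

For the fourth, apply (4.3) separately to $[v_1]$ and its orthogonal complement. This gives

$$P(\Delta)\le Q(|v_1^Tg|,\mu_{-1})+Q(\|g\|,\mu_0/\lambda_2).$$

The first term is at most the best reduction along $x$. Since $c_2\mu_{-1}\ge\mu_0/\lambda_n$, the second is at most $\lambda_n/\lambda_2$ times the best reduction along $g$. Thus $P\le(1+\lambda_n/\lambda_2)P_S$.

Finally, for $d=-(ag+bx)$ we have

$$-g^Td=a\mu_0+b\mu_{-1},\qquad \|d\|^2\ge(1-c_1^2)b^2\mu_{-2},\qquad d^TBd\ge(1-c_2)a^2\mu_1 .$$

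Bounding $b$ by means of $\|d\|\le\Delta$ and maximizing over $a$ gives (4.2). □

**Example 1.** Let $0<\epsilon<1$. Divide the eigenvalues of $B$ into three groups, lying in $[\epsilon^3,2\epsilon^3]$, $[\epsilon,2\epsilon]$, and $[\frac12,1]$. Suppose that the corresponding components of $g$ have norms within a fixed factor of $\epsilon$, $1$, and $1$.

Then $\mu_1,\mu_0,\mu_{-1},\mu_{-2}$ have exact orders $1,1,\epsilon^{-1},\epsilon^{-4}$, so $c_1$ and $c_2$ are $O(\epsilon)$. For small $\epsilon$, (4.2) gives $P_S(1/\epsilon)=O(1)$. A step along the middle component of $g$ shows that $P(1/\epsilon)$ is at least of order $1/\epsilon$. Hence $frac(S)=O(\epsilon)$, with a constant independent of $n$. When $\epsilon$ is not small, this bound holds trivially.

We next state the version of the indefinite dogleg step that we analyze. Assume $\lambda_1\ne0$. If $\lambda_1>0$, the step minimizes the model over $[g,B^{-1}g]$ within the trust region. If $\lambda_1<0$, choose

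$$\alpha\in[\tfrac32|\lambda_1|,\,2|\lambda_1|]\qquad\text{and a unit vector $v$ with}\qquad v^TBv\le\tfrac12\lambda_1 .$$

Put $\hat B=B+\alpha I$ and $d_0=-\hat B^{-1}g$. If $\|d_0\|>\Delta$, the step minimizes the model over $[g,d_0]$ within the trust region. Otherwise it is $d_0+\xi v$, where $\|d_0+\xi v\|=\Delta$ and $\xi v^Td_0\ge0$.

These are steps (3.1)–(3.3) of Byrd, Schnabel, and Shultz [1986], except that we keep $\alpha$ away from $|\lambda_1|$. Their implementation aims at $\alpha=2|\lambda_1|$. We do not include their variant (3.4) for nearly singular matrices.

Let $F(g,B)$ be the infimum of the fraction of the optimal reduction attained by this step, over all $\Delta$ and all permitted choices of $\alpha$, $v$, and $\xi$.

**Theorem 4.** Let $n\ge2$ and $\lambda_1\ne0$. If $F(g,B)<\tau\le\frac14$, then

$$|v_1^Tg|\le\tau\|g\|,\qquad|\lambda_1|\le6\tau^3\|B\|,\qquad|\lambda_2|\le6\tau\|B\| .$$

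**Proof.** For $\lambda_1>0$ this follows from (4.1). Suppose $\lambda_1<0$. For every $d$,

$$pred(d,g,B)=pred(d,g,\hat B)+\tfrac12\alpha\|d\|^2=\tfrac12d_0^T\hat Bd_0-\tfrac12(d-d_0)^T\hat B(d-d_0)+\tfrac12\alpha\|d\|^2 .$$

The optimal reduction is therefore at most $U=\frac12(d_0^T\hat Bd_0+\alpha\Delta^2)$. When $\|d_0\|\le\Delta$, we have $\xi^2\le\Delta^2$ and $v^T\hat Bv\le\frac34\alpha$, so the step attains at least $U/4$.

A fraction below $\tau$ can thus occur only when $\|d_0\|>\Delta$. Let $\hat P$ and $\hat P_S$ refer to $\hat B$ and $S=[g,d_0]$. The step attaining $\hat P_S(\Delta)$ has length $\Delta$, so the fraction is at least

$$\frac{\hat P_S(\Delta)+\frac12\alpha\Delta^2}{\hat P(\Delta)+\frac12\alpha\Delta^2}\ge\frac{\hat P_S(\Delta)}{\hat P(\Delta)} .$$

Apply (4.1) to $\hat B$, whose eigenvalues lie in $[\frac12|\lambda_1|,3\|B\|]$. This gives the first two conclusions, together with $\lambda_2\le6\tau\|B\|$. The lower bound on $\lambda_2$ follows from $\lambda_2\ge\lambda_1$. □

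The next theorem is a smoothed analysis in the sense of Spielman and Teng [2004]. Random perturbation of the gradient is also used by Carmon and Duchi [2018], to avoid the hard case. Because $F$ is an infimum over $\Delta$, the radius may be chosen after the random data are seen.

**Theorem 5.** Let $n\ge3$, $0<\tau\le\frac14$, and $0<\delta\le1$. Let $y=\bar y+\delta n^{-1/2}\zeta$, where $\|\bar y\|\le1$ and $\zeta$ is a standard normal vector.

(a) For every symmetric $B$ with $\lambda_1\ne0$, $\ \Pr\{F(y,B)<\tau\}\le2\tau\sqrt n/\delta$.

(b) For every positive definite $B$, $\ \Pr\{F(By,B)<\tau\}\le2\tau^2\sqrt n/\delta$.

(c) The powers of $n$ in (a) and (b) are sharp. For $\bar y=0$ there are positive definite $B$ and $B'$ such that each of the events $F(y,B)\le Cn^{-1/2}$ and $F(B'y,B')\le Cn^{-1/4}$ has probability at least $\frac12$, where $C$ is an absolute constant.

(d) For fixed $n$, the set of pairs with $\|g\|\le1$, $\|B\|\le1$, and $F(g,B)<\tau$ has Lebesgue measure of exact order $\tau^6$ as $\tau\to0$.

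**Proof.** Let $v$ be a fixed unit vector, and let $y_\perp$ be the component of $y$ orthogonal to it. Then $y_\perp$ is independent of $v^Ty$, and the mean of $\|y_\perp\|$ is at most $\sqrt2$. The density of $v^Ty$ is at most $\sqrt n/(\delta\sqrt{2\pi})$. For $0<s\le\frac14$ it follows that

$$\Pr\{|v^Ty|\le s\|y\|\}=\Pr\left\{|v^Ty|\le\frac{s\|y_\perp\|}{\sqrt{1-s^2}}\right\}\le\frac{2s\sqrt n}{\delta}.$$

Part (a) follows from Theorem 4, with $v=v_1$ and $s=\tau$. Part (b) follows from (4.1), with $v=v_n$ and $s=\tau^2$.

For (c), use the eigenvalues $\epsilon^3,\epsilon,1$. For $B$ take $\epsilon=n^{-1/2}$, with multiplicities $1$, $\lfloor(n-1)/2\rfloor$, and $\lceil(n-1)/2\rceil$. For $B'$ take $\epsilon=n^{-1/4}$, with multiplicities $n-1-\lfloor\sqrt n\rfloor$, $\lfloor\sqrt n\rfloor$, and $1$.

A standard normal vector in $l$ dimensions has norm within an absolute factor of $\sqrt l$ with probability at least $\frac56$. Hence each of the pairs $(n^{-1/2}\zeta,B)$ and $(B'\zeta,B')$ meets the conditions of Example 1 with probability at least $\frac12$. Since $F$ is unchanged by scaling $g$, this proves (c).

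For (d), recall that Lebesgue measure on the symmetric matrices induces a density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$ on the eigenvalues. Theorem 4 confines $\lambda_1$ to an interval of length $O(\tau^3)$ and $\lambda_2$ to one of length $O(\tau)$. It also makes the factor $|\lambda_2-\lambda_1|$ of size $O(\tau)$, while the other factors are at most 2. For each $B$, it confines $g$ to a slab of volume $O(\tau)$. The measure is therefore $O(\tau^6)$.

Conversely, take Example 1 with multiplicities $1,1,n-2$. Let the three components of $g$ have norms in $[\epsilon/4,\epsilon/2]$, $[\frac14,\frac12]$, and $[\frac14,\frac12]$. For small $\epsilon$, the same count shows that these pairs have measure at least a positive multiple of $\epsilon^6$. They satisfy $F<\tau$ when $\epsilon$ is a sufficiently small fixed multiple of $\tau$. □

We close this section with test set 1 of Byrd, Schnabel, and Shultz [1986]. There the eigenvalues are uniform on $(0,2)$, and the components of $g$ in the eigenvector basis are uniform on $(-1,1)$. We take all of these to be independent. The radius is $\Delta=\|(B+\alpha I)^{-1}g\|$ with $0<\alpha\le.01$. For $20\le n\le100$, the reported average fraction was .96 and the minimum was .60.

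In this model $\Pr\{\lambda_n/\lambda_1\le\kappa\}=(1-1/\kappa)^{n-1}$. So for $n\le100$, with probability above .9, Theorem 1 guarantees half the optimal reduction for every gradient and every radius. The high average, however, does not persist as $n$ grows.

**Theorem 6.** In this model, with $\alpha\in(0,.01]$ fixed and $S=[g,B^{-1}g]$,

$$\frac{P_S(\Delta)}{P(\Delta)}\ \longrightarrow\ \left(\frac12\ln\left(1+\frac2\alpha\right)+\frac1{2+\alpha}\right)^{-1}<.32$$

in probability as $n\to\infty$. The fraction attained by the best gradient step has the same limit.

**Proof.** Generate the problems from a single infinite sequence of independent samples. We have $2P(\Delta)=g^T(B+\alpha I)^{-1}g+\alpha\Delta^2$. By the strong law of large numbers, almost surely

$$\frac{\mu_1}{\mu_0}\to1,\qquad\frac{\Delta^2}{\mu_0}\to\frac1{\alpha(2+\alpha)},\qquad\frac{2P(\Delta)}{\mu_0}\to\frac12\ln\left(1+\frac2\alpha\right)+\frac1{2+\alpha},$$

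while $\mu_{-1}/\mu_0$ and $\mu_{-2}/\mu_0$ tend to infinity. In particular $c_2\to0$.

For $0<\eta<2$, split the sum defining $\mu_{-1}$ at $\lambda_i=\eta$. The Cauchy–Schwarz inequality gives

$$c_1\le\frac1\eta\left(\frac{\mu_0}{\mu_{-2}}\right)^{1/2}+\left(\frac1{\mu_0}\sum_{\lambda_i<\eta}(v_i^Tg)^2\right)^{1/2}.$$

The right side tends to $\sqrt{\eta/2}$. Since $\eta$ is arbitrary, $c_1\to0$. By (4.2), $\limsup2P_S(\Delta)/\mu_0\le1$.

The unconstrained minimizer along $-g$ has length asymptotic to $\|g\|$, so it is eventually feasible. Its reduction is $\mu_0^2/(2\mu_1)\sim\mu_0/2$. Both assertions follow. □

## 5. Conclusions.

The worst-case fraction for two-dimensional minimization of a positive definite model decreases only as the cube root of the condition number, and it is at least one half up to condition number 1141. A poor step also requires two small eigenvalues and a gradient nearly orthogonal to the first eigenvector. These facts help to account for the performance observed by Byrd, Schnabel, and Shultz. Theorem 6 shows that their results for the unshifted plane should not be extrapolated to large $n$.

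For positive definite problems, Theorem 2 states what any further products, solves, or factorizations with prescribed shifts will guarantee. If bounds on the spectrum are available, moving the single factorization to a suitable shift improves the order from $\kappa^{-1/3}$ to $\kappa^{-1/4}$. Two factorizations give $\kappa^{-1/6}$, and by Theorem 3 no plane that serves all radii has a better order.

We have not estimated the constant $C$ in Theorem 2, and that theorem does not describe how quickly the fraction approaches one for large subspaces. The upper bounds in Section 3 do not apply to subspaces that are recomputed for each radius. These include the nearly singular variant of the indefinite dogleg step, whose shift depends on $\Delta$.
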